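\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[centering,includeheadfoot,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sA}{\mathscr{A}_{\mathrm{HJB}}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\DeclareMathOperator{\dist}{dist}

\title[The HJB equation of deep residual networks]{The Hamilton-Jacobi-Bellman Equation of Deep Residual Networks: Reachable Sets, Barriers and a Short Uniqueness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
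Markowich and Portaro showed that the value functional of a residual network of infinite width and depth is a viscosity solution of a Hamilton-Jacobi-Bellman equation on a Hilbert space. Using the theory of Crandall and Lions, they proved uniqueness in classes of uniformly continuous functionals, provided that the cost is uniformly continuous and that either the cost or the activation function is bounded.

We give a short, self-contained proof of this theorem. The squared distance to the reachable set, weighted exponentially in time, serves as a barrier, and one minimization identifies every solution with the value functional. There is no doubling of variables, no penalization at infinity and no continuity estimate for the Hamiltonian. The proof gives uniqueness among all continuous functionals, for every Lipschitz activation function and every continuous cost.

\section{Introduction}
Training a deep residual network is an optimal control problem in which depth plays the role of time and the weights and biases are the controls. This point of view leads to Hamilton-Jacobi-Bellman (HJB) equations in infinite dimensions, as in the mean-field formulation of E, Han and Li \cite{EHL}. Liu and Markowich \cite{LM} passed to the continuum limit in both depth and width, and Markowich and Portaro \cite{MP} studied the resulting model with $N$ learning data. The main result of \cite{MP} on the HJB equation, Theorem 5 there, characterizes the value functional as a viscosity solution on $L^2(Y)^N\times[0,T]$, with uniqueness in two cases. This is the theorem we prove.

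For existence, \cite{MP} refers to the argument in \cite[Section 10.3]{Ev}. For uniqueness it checks the structure conditions of Crandall and Lions \cite{CL1,CL2}, with a different auxiliary function in each of the two cases. The difficulty therefore lies in the quoted comparison theorems. Their proofs double the variables, penalize both the diagonal and infinity, create a maximum by a perturbation, and estimate a difference of Hamiltonians while the parameters are removed in turn. Smooth variational principles streamline the perturbation step \cite{EH} and remain a basic tool in recent work \cite{BL}. A second approach uses invariance and viability, and constructs approximate trajectories step by step; see \cite{Fr} in finite dimensions and \cite{CLR,JK} in infinite dimensions.

Our proof rests on the following observation. Let $R$ be the set of space-time points which can be reached from a given point, and let $K$ be a Lipschitz constant of the dynamics. Then $\rho=e^{-2Kt}\dist(\cdot,R)^2$ does not increase along any trajectory, and at every point a smooth function touches it from above. Hence $\rho$ can be used as a barrier, just as in the classical maximum principle. If $\cU$ is a positive supersolution, a slightly perturbed minimum of
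\[
\cU+n\rho+\frac{T-t}{n}
\]
must lie at the terminal time and close to $R$. Letting $n\to\infty$ shows that $\cU$ dominates the value functional. The same statement, applied to $-\cU$ with the control frozen, gives the opposite inequality.

Thus we handle one unknown function, in one set of variables, with one parameter, and we construct no trajectory. No modulus of continuity or growth bound of the unknown solution enters. The two cases of \cite{MP} merge, and their additional hypotheses turn out to be unnecessary for uniqueness.

The ingredients have classical sources. The closest earlier work is the mean value inequality of Clarke and Ledyaev \cite{ClL}, which uses a smooth variational principle to compare the value of a function at a point with its values on a set. Our Proposition \ref{prop:descent} is a monotonicity statement of the type studied in \cite{ClL,CLR}. Gronwall estimates for the squared distance to a set underlie the extremal aiming method of Krasovskii and Subbotin \cite{KS}. The use of inf-convolutions and of backward trajectories goes back to Barron and Jensen \cite{BJ}, see also \cite{Fr}, and $\rho$ is a weighted inf-convolution of the indicator of $R$. Proposition \ref{prop:BP} is due to Borwein and Preiss \cite{BP}, and our existence proof is the usual one in condensed form. Our contribution is the reduction of both halves of uniqueness to the single barrier argument above. We use no result from \cite{MP} or from the theory of viscosity solutions, and we include the proof of the variational principle.

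Section \ref{sec:forward} sets up the model and records the continuity properties of the value functional. Section \ref{sec:HJB} shows that it solves the HJB equation. In Section \ref{sec:unique} we construct the barrier and complete the proof of the main result, Theorem \ref{thm:main}.

\section{Forward propagation and the value functional}\label{sec:forward}
We fix $N\in\mathbb N$ and $T>0$ and work under the following assumptions, all of which are in force in \cite[Section 6]{MP}:
\begin{enumerate}[label=(A\arabic*)]
\item (domains) $Y\subset\R^d$ and $U\subset\R^l$ are bounded and open;
\item (activation) $\sigma:\R\to\R$ is globally Lipschitz continuous;
\item (constraints) $A\subset\R^2$ is non-empty, closed and bounded;
\item (output layer and cost) $w\in L^2(U\times Y)$, $\mu,P^{(1)},\dots,P^{(N)}\in L^2(U)$, and the cost $\mathcal C:L^2(U)\times L^2(U)\to[0,\infty)$ is continuous.
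\end{enumerate}
Let $X:=L^2(Y)^N$. Points of the Hilbert space $E:=X\times\R$ are written $x=(v,t)$, and we set $Q:=X\times[0,T]$. The set of control values
\[
\sA:=\big\{\theta=(a,b)\in L^\infty(Y)\times L^\infty(Y\times Y):\ (a(y),b(y,z))\in A\ \text{a.e.}\big\}
\]
is regarded as a bounded subset of the separable space $L^2(Y)\times L^2(Y\times Y)$. We denote by $\sC$ the set of measurable controls $\alpha:[0,\infty)\to\sA$. Times beyond $T$ are allowed only for convenience. A \emph{step control} is piecewise constant with finitely many jumps. Step controls are dense in $\sC$ for the $L^1(0,T)$ distance: approximate $\alpha$ by a simple function with values in $\sA$, and its level sets by finite unions of intervals.

With $(B_bf)(y):=\int_Yb(y,z)f(z)\,dz$, the vector field of the network is
\[
\Sigma(v,\theta):=\big(\sigma(a-B_bv_1),\dots,\sigma(a-B_bv_N)\big)\in X .
\]
Since $\|B_b\|\le\|b\|_{L^2(Y\times Y)}$, there is $K>0$ such that for all $v,v'\in X$ and $\theta,\theta'\in\sA$
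\begin{equation}\label{eq:lip}
\begin{aligned}
\|\Sigma(v,\theta)\|&\le K(1+\|v\|),\\
\|\Sigma(v,\theta)-\Sigma(v',\theta')\|&\le K\|v-v'\|+K(1+\|v\|)\|\theta-\theta'\| .
\end{aligned}
\end{equation}
By the Cauchy-Lipschitz theorem, for $x=(v,t)\in Q$ and $\alpha\in\sC$ the forward problem
\[
\partial_sF=\Sigma(F,\alpha(s))\quad\text{for } s>t,\qquad F(t)=v,
\]
understood in integral form, has a unique solution $F(s;x,\alpha)$. Moreover, there is $M=M(K,T)$ such that for $x,x'\in Q$, $\alpha,\alpha'\in\sC$ and $s,s'\in[t,T+1]$
\begin{align}
\|F(s;x,\alpha)-F(s';x,\alpha)\|&\le M(1+\|v\|)|s-s'|,\label{eq:speed}\\
\|F(T;x,\alpha)-F(T;x',\alpha')\|&\le M\|v-v'\|+M(1+\|v\|)\big(|t-t'|+\|\alpha-\alpha'\|_{L^1(0,T)}\big).\label{eq:data}
\end{align}
Indeed, Gronwall's inequality gives $1+\|F(s)\|\le e^{K(s-t)}(1+\|v\|)$, hence \eqref{eq:speed}, and it gives \eqref{eq:data} for $t=t'$. To change the initial time, restart the earlier trajectory at the later time and use \eqref{eq:speed}.

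Let $(Wf)(u):=\int_Yw(u,y)f(y)\,dy$. The terminal cost and the value functional are
\begin{equation}\label{eq:value}
g(v):=\frac1N\sum_{j=1}^N\mathcal C\big(Wv_j+\mu,P^{(j)}\big),\qquad
\cV(x):=\inf_{\alpha\in\sC}g\big(F(T;x,\alpha)\big).
\end{equation}
As in \cite{MP}, $UC_s(Q)$ consists of the functionals which are uniformly continuous in $v\in X$, uniformly in $t$, and uniformly continuous on bounded subsets of $Q$. Its bounded elements form $BUC_s(Q)$.

\begin{proposition}\label{prop:cont}
\begin{enumerate}[label=(\roman*)]
\item The functionals $g$ and $\cV$ are uniformly continuous on bounded sets, and the infimum in \eqref{eq:value} may be restricted to step controls.
\item If $g$ is uniformly continuous, then $\cV\in UC_s(Q)$. If $g$ is also bounded, then $\cV\in BUC_s(Q)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The Hilbert-Schmidt operator $W$ maps bounded sets into compact sets, and $\mathcal C$ is uniformly continuous on compact sets. So $g$ is uniformly continuous on bounded sets. By \eqref{eq:speed} and \eqref{eq:data}, the functionals $x\mapsto g(F(T;x,\alpha))$, $\alpha\in\sC$, have a common modulus of continuity on each bounded subset of $Q$. If $g$ is uniformly continuous, they also have a common modulus in $v\in X$ which is independent of $t$. Common moduli and common bounds pass to the infimum. The claim on step controls follows from their density and \eqref{eq:data}.
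\end{proof}

\section{Dynamic programming and existence of a viscosity solution}\label{sec:HJB}
The terminal value problem for the HJB equation is
\begin{equation}\label{eq:HJB}
\begin{cases}
\partial_t\cU+H_{\mathrm{HJB}}(v,D_v\cU)=0&\text{in } X\times(0,T),\\
\cU(\cdot,T)=g,
\end{cases}
\qquad H_{\mathrm{HJB}}(v,r):=\inf_{\theta\in\sA}\langle r,\Sigma(v,\theta)\rangle .
\end{equation}
We introduce the space-time field $G(x,\theta):=(\Sigma(v,\theta),1)\in E$ and write $D$ for the gradient in $E$, so that
\[
\partial_t\varphi(x)+H_{\mathrm{HJB}}(v,D_v\varphi(x))=\inf_{\theta\in\sA}\langle D\varphi(x),G(x,\theta)\rangle .
\]
A \emph{test function} at $x\in X\times(0,T)$ is a function $\varphi$ which is continuous near $x$ and Fr\'echet differentiable at $x$.

\begin{definition}\label{def:visc}
A functional $\cU\in C(Q)$ is a viscosity solution of \eqref{eq:HJB} if $\cU(\cdot,T)=g$ and if, for every $x\in X\times(0,T)$ and every test function $\varphi$ at $x$,
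\begin{align}
\inf_{\theta\in\sA}\langle D\varphi(x),G(x,\theta)\rangle&\ge0\quad\text{when $\cU-\varphi$ has a local maximum at $x$},\label{eq:sub}\\
\inf_{\theta\in\sA}\langle D\varphi(x),G(x,\theta)\rangle&\le0\quad\text{when $\cU-\varphi$ has a local minimum at $x$}.\label{eq:super}
\end{align}
\end{definition}
This is the definition used in \cite{MP}, since a cut-off makes any test function continuous on all of $X\times(0,T)$ without changing it near $x$.

\begin{proposition}\label{prop:exist}
The value functional $\cV$ is a viscosity solution of \eqref{eq:HJB}.
\end{proposition}
\begin{proof}
We know that $\cV$ is continuous, and clearly $\cV(\cdot,T)=g$. Let $\varphi$ be a test function at $x=(v,t)$, let $0<h<T-t$, and put $x_h^\alpha:=(F(t+h;x,\alpha),t+h)$. A control can be chosen independently before and after the time $t+h$, which gives the dynamic programming principle
\begin{equation}\label{eq:dpp}
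\inf_{\alpha\in\sC}\big(\cV(x_h^\alpha)-\cV(x)\big)=0 .
\end{equation}
By \eqref{eq:lip} and \eqref{eq:speed}, $x_h^\alpha-x=\int_t^{t+h}G(x,\alpha(s))\,ds+O(h^2)=O(h)$ uniformly in $\alpha$. Hence
\[
\varphi(x_h^\alpha)-\varphi(x)=\int_t^{t+h}\langle D\varphi(x),G(x,\alpha(s))\rangle\,ds+o(h),
\]
again uniformly in $\alpha$. The infimum of the last integral is approached by constant controls, so
\begin{equation}\label{eq:taylor}
\inf_{\alpha\in\sC}\big(\varphi(x_h^\alpha)-\varphi(x)\big)=h\inf_{\theta\in\sA}\langle D\varphi(x),G(x,\theta)\rangle+o(h).
\end{equation}
For small $h$, comparison with \eqref{eq:dpp} shows that the left hand side of \eqref{eq:taylor} is non-negative if $\cV-\varphi$ has a local maximum at $x$, and non-positive if it has a local minimum there. Dividing by $h$ and letting $h\to0$ gives \eqref{eq:sub} and \eqref{eq:super}.
\end{proof}

\section{Reachable sets, barriers and uniqueness}\label{sec:unique}
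Let $\sB\subseteq\sA$ be non-empty. We shall need only the cases $\sB=\sA$ and $\sB=\{\theta\}$. Given $x_0=(v_0,t_0)\in Q$, we define the reachable set and the barrier by
\begin{align*}
R&:=\big\{(F(s;x_0,\alpha),s):\ s\ge t_0,\ \alpha\text{ a step control with values in }\sB\big\}\subset E,\\
\rho(x)&:=e^{-2Kt}\dist(x,R)^2,\qquad x=(v,t)\in E .
\end{align*}

\begin{proposition}\label{prop:barrier}
For every $\bar x\in E$ there is a smooth function $\psi\ge\rho$ on $E$ such that $\psi(\bar x)=\rho(\bar x)$ and
\[
\langle D\psi(\bar x),G(\bar x,\theta)\rangle\le0\quad\text{for all }\theta\in\sB .
\]
\end{proposition}
\begin{proof}
The function
\[
\dist(x,R)^2-\|x\|^2=\inf_{\xi\in R}\big(\|\xi\|^2-2\langle x,\xi\rangle\big)
\]
is continuous and concave on $E$. By the Hahn-Banach theorem it has a continuous affine majorant $\ell$ which agrees with it at $\bar x$. Then $\psi(x):=e^{-2Kt}(\|x\|^2+\ell(x))$ satisfies $\psi\ge\rho$ and $\psi(\bar x)=\rho(\bar x)$.

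Fix $\theta\in\sB$ and let $(S_h)_{h\in\R}$ be the flow of the $K$-Lipschitz field $G(\cdot,\theta)$ on $E$. For $h\ge0$ the map $S_h$ is $e^{Kh}$-Lipschitz and sends $R$ into $R$, so $\dist(S_hx,R)\le e^{Kh}\dist(x,R)$. As $S_h$ increases the time coordinate by $h$, this says that $\rho\circ S_h\le\rho$. Consequently
\[
\psi(S_{-h}\bar x)\ge\rho(S_{-h}\bar x)\ge\rho(\bar x)=\psi(\bar x)\quad\text{for }h\ge0,
\]
and the claim follows by differentiating at $h=0$.
\end{proof}

Minima need not be attained in $E$. The remedy is the Hilbert space case of the Borwein-Preiss principle \cite{BP}, which we recall with its proof.

\begin{proposition}\label{prop:BP}
Let $\Omega\subseteq E$ be closed and non-empty, let $\Psi:\Omega\to[0,\infty)$ be continuous, and let $\delta>0$. Then there are $\bar x\in\Omega$ and $c\in E$ such that $\bar x$ minimizes $\Psi+\|\cdot-c\|^2$ on $\Omega$ and
\[
\|\bar x-c\|\le\delta,\qquad\Psi(\bar x)\le\inf\Psi+\delta^2 .
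\]
\end{proposition}
\begin{proof}
Starting from $\Psi_1:=\Psi$, choose $\xi_k\in\Omega$ and define $\Psi_{k+1}$ recursively so that
\[
m_k:=\Psi_k(\xi_k)\le\inf\Psi_k+8^{-k}\delta^2,\qquad\Psi_{k+1}:=\Psi_k+2^{-k}\|\cdot-\xi_k\|^2 .
\]
Since $\Psi_{k+1}(\xi_k)=m_k$, we can also arrange that $m_{k+1}\le m_k$. The closed sets $\Omega_k:=\{\Psi_{k+1}\le m_k\}$ then decrease, and $\xi_k\in\Omega_k$. For $x\in\Omega_k$ we have $2^{-k}\|x-\xi_k\|^2\le m_k-\Psi_k(x)\le8^{-k}\delta^2$, that is, $\|x-\xi_k\|\le2^{-k}\delta$. By completeness the sets $\Omega_k$ have a common point $\bar x$. It satisfies $\Psi(\bar x)\le m_1\le\inf\Psi+\delta^2$ and lies within distance $\delta$ of $c:=\sum_{k\ge1}2^{-k}\xi_k$. Finally, $\Psi_k$ increases to
\[
\Psi_\infty:=\Psi+\sum_{k\ge1}2^{-k}\|\cdot-\xi_k\|^2=\Psi+\|\cdot-c\|^2+\mathrm{const},
\]
and letting $k\to\infty$ in $\Psi_{k+1}(\bar x)\le m_k\le\inf\Psi_\infty+8^{-k}\delta^2$ shows that $\bar x$ minimizes $\Psi_\infty$.
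\end{proof}

We call $\cU\in C(Q)$ a \emph{$\sB$-supersolution} if it satisfies \eqref{eq:super} with $\sB$ in place of $\sA$. The next proposition is the barrier argument announced in the introduction.

\begin{proposition}\label{prop:descent}
Let $\cU$ be a $\sB$-supersolution, let $x_0=(v_0,t_0)$, and let $0<t_0<\tau\le T$. Then there are points $v_n\in X$ and step controls $\alpha_n$ with values in $\sB$ such that
\[
\lim_{n\to\infty}\|v_n-F(\tau;x_0,\alpha_n)\|=0,\qquad\limsup_{n\to\infty}\,\cU(v_n,\tau)\le\cU(x_0).
\]
\end{proposition}
\begin{proof}
The functional $e^{\cU}$ is also a $\sB$-supersolution. Indeed, if $e^{\cU}-\varphi$ has a local minimum at $x$, normalized to have the value $0$, then so does $\cU-\ln\varphi$, and $D(\ln\varphi)(x)$ is a positive multiple of $D\varphi(x)$. Replacing $\cU$ by $e^{\cU}$, we may therefore assume that $\cU>0$.

For $n\ge1$ we apply Proposition \ref{prop:BP}, with $\Omega=X\times[0,\tau]$ and $\delta=n^{-2}$, to
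\[
\Psi(x):=\cU(x)+n\rho(x)+\frac{\tau-t}{n},
\]
and we call the resulting points $x_n=(v_n,t_n)$ and $c_n$. Since $\rho(x_0)=0$,
\begin{equation}\label{eq:energy}
\cU(x_n)+n\rho(x_n)\le\Psi(x_0)+n^{-4}\le\cU(x_0)+\frac{T+1}{n}.
\end{equation}
In particular $\dist(x_n,R)\to0$. Thus there are $s_n\ge t_0$ and step controls $\alpha_n$ with values in $\sB$ such that
\begin{equation}\label{eq:near}
\|v_n-F(s_n;x_0,\alpha_n)\|+|t_n-s_n|\to0 .
\end{equation}
For large $n$ we thus have $t_n>0$ and $s_n\le T+1$. By \eqref{eq:speed} the sequence $(v_n)$ is bounded, so $\|G(x_n,\theta)\|\le M_1$ with $M_1$ independent of $n$ and $\theta$.

Suppose that $0<t_n<\tau$, and let $\psi$ be given by Proposition \ref{prop:barrier} at $\bar x=x_n$. Set
\[
\varphi(x):=\frac tn-n\psi(x)-\|x-c_n\|^2 .
\]
Since $x_n$ is an interior minimum point of $\Psi+\|\cdot-c_n\|^2$ and $\psi$ touches $\rho$ from above there, $\cU-\varphi$ has a local minimum at $x_n$. On the other hand, for every $\theta\in\sB$,
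\[
\langle D\varphi(x_n),G(x_n,\theta)\rangle
=\frac1n-n\langle D\psi(x_n),G(x_n,\theta)\rangle-2\langle x_n-c_n,G(x_n,\theta)\rangle
\ge\frac1n-\frac{2M_1}{n^2}.
\]
For $n>2M_1$ this contradicts the supersolution property. Hence $t_n=\tau$ for all large $n$. The first assertion now follows from \eqref{eq:near} and \eqref{eq:speed}, and the second from \eqref{eq:energy}.
\end{proof}

We can now prove the main result, which contains \cite[Theorem 5]{MP}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). Then the value functional $\cV$ is a viscosity solution of \eqref{eq:HJB}, and it is the only one in $C(Q)$. If $\mathcal C$ is uniformly continuous in its first argument, then moreover:
\begin{enumerate}
\item $\cV$ belongs to $UC_s(Q)$ and is the unique viscosity solution in this class, whether or not $\sigma$ is bounded;
\item if $\mathcal C$ is also bounded in its first argument, $\cV$ belongs to $BUC_s(Q)$ and is the unique viscosity solution in this class.
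\end{enumerate}
\end{theorem}
\begin{proof}
Existence is Proposition \ref{prop:exist}. Membership in the two classes follows from Proposition \ref{prop:cont}(ii), because $g$ inherits uniform continuity and boundedness from $\mathcal C$. It remains to show that any viscosity solution $\cU\in C(Q)$ equals $\cV$. By continuity it suffices to consider points $x_0=(v_0,t_0)$ with $0<t_0<T$.

\emph{Lower bound.} We apply Proposition \ref{prop:descent} with $\sB=\sA$ and $\tau=T$. The points $F(T;x_0,\alpha_n)$ stay bounded, $g$ is uniformly continuous on bounded sets, and $g(v_n)=\cU(v_n,T)$. Therefore
\[
\cV(x_0)\le\limsup_{n\to\infty}g\big(F(T;x_0,\alpha_n)\big)=\limsup_{n\to\infty}g(v_n)\le\cU(x_0).
\]

\emph{Upper bound.} Fix $\theta\in\sA$. If $-\cU-\varphi$ has a local minimum at $x$, then \eqref{eq:sub}, applied to $-\varphi$, gives $\langle D\varphi(x),G(x,\theta)\rangle\le0$. So $-\cU$ is a $\{\theta\}$-supersolution. In Proposition \ref{prop:descent} with $\sB=\{\theta\}$ every $\alpha_n$ is the constant $\theta$, and the continuity of $\cU$ yields
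\[
\cU(x_0)\le\cU\big(F(\tau;x_0,\theta),\tau\big)\quad\text{whenever } 0<t_0<\tau\le T .
\]
Given a step control $\alpha$, we use this inequality successively on its intervals of constancy in $[t_0,T]$ and obtain $\cU(x_0)\le g(F(T;x_0,\alpha))$. By Proposition \ref{prop:cont}(i), taking the infimum over step controls gives $\cU(x_0)\le\cV(x_0)$.
\end{proof}

\begin{remark}
Uniqueness in $C(Q)$ covers the ReLU activation together with the mean square error $\mathcal C(z,p)=\frac12\|z-p\|^2_{L^2(U)}$. This cost is not uniformly continuous, so neither of the two uniqueness statements of \cite[Theorem 5]{MP} applies to it.
\end{remark}

\begin{remark}
The lower bound uses only \eqref{eq:super} and $\cU(\cdot,T)\ge g$, and the upper bound uses only \eqref{eq:sub} and $\cU(\cdot,T)\le g$. We have thus also proved the comparison principle for \eqref{eq:HJB}, without any growth condition: every continuous subsolution lies below $\cV$ and every continuous supersolution lies above it.
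\end{remark}

\end{document}
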